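# Fourth-Order Bounds from Convex Subproblems for Global Minimum Potential Energy Conformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Maranas and Floudas minimizes an energy $V$ of $K$ torsion angles to within $\epsilon$ in $O(\epsilon^{-K/2})$ iterations. Later methods with tractable subproblems reach the exponent $K/3$. We obtain $K/4$ for periodic $V\in C^4$ whose fourth derivatives in unit directions are at most a known number $24\beta$. Each iteration needs polynomially many derivative evaluations, eigenvalue problems and convex quadratic programs, counted in exact arithmetic. On a ball of radius $\rho$, the new bounding operation bounds all stationary values of $V$ from below, with a gap arbitrarily close to $\frac49\beta\rho^4$. Any constant below $\frac49$ requires exponentially many evaluations, and no order above four is attainable in polynomial time unless P = NP. For $\epsilon<\pi^4\beta/3$, a covering version of the method comes within a factor $1.075^K$, times a polynomial, of the least worst-case number of evaluations of any algorithm for this class.

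**Keywords:** Molecular Conformations, Branch and Bound, αBB, Convergence Order, Worst-Case Complexity

## 1. Introduction

When the bond lengths and bond angles of a molecule are held fixed, its potential energy is a periodic function $V$ of $K$ torsion angles. This function usually has many local minima. A guarantee that the lowest has been found requires lower bounds over whole regions of conformation space. The cost of the guarantee is governed by the *order* of these bounds, that is, by the power of the diameter $\delta$ of a region at which the gap between its upper and lower bounds closes.

Maranas and Floudas [14] made $V$ convex on a rectangle by adding a quadratic term, whose weight $\alpha$ compensates for the most negative eigenvalue of the Hessian. The gap is at most $\alpha\delta^2/4$. They proved that bisection then converges, and that for fixed $K$ it takes $O(\epsilon^{-K/2})$ iterations [14, Theorems 4 and 5]. Their method grew into the αBB algorithm [1]. The influence of the order on the number of rectangles surviving near a minimizer was studied by Du and Kearfott [6] and by Wechsung, Schaber and Barton [22].

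Third-order bounds, which give the exponent $K/3$, came later. Fowkes, Gould and Farmer [10] and Cartis, Fowkes and Gould [5] minimize a quadratic model with a cubic remainder over a ball. Dym [7] uses regularized Newton iterations. He relies on an observation of Dym and Kovalsky [8], also used here: a lower bound need only be correct on regions that contain a global minimizer. To our knowledge, three is the highest order obtained so far with polynomial work per region.

Taylor models give every order that the smoothness of $V$ permits, provided that the model is minimized globally [19]. Accordingly, if only evaluations are counted, the rate $\epsilon^{-K/s}$ for $s$ bounded derivatives is classical, up to factors depending on $K$ [17, 20]. But order four already calls for the minimization of a cubic polynomial, which is NP-hard even over a ball [18].

This paper shows that the cubic subproblem can be avoided. Under the assumptions of Section 2, the results are as follows.

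1. A bounding operation with polynomial work has gap at most $\beta\delta^4/32$. Bisection then stops after at most $(8\pi^4K^2\beta/\epsilon)^{K/4}$ iterations (Theorems 1 and 2). The count is logarithmic in $1/\epsilon$ if there are finitely many global minimizers and $V$ grows at least quartically away from them (Theorem 3).
2. For the local problem on a ball of radius $\rho$, the gap $\frac49\beta\rho^4$ is the exact threshold between polynomially and exponentially many evaluations (Theorems 1 and 4). Orders above four are NP-hard (Theorem 5).
3. For $\epsilon<\pi^4\beta/3$, the worst-case number of evaluations needed for the global problem is determined up to $(4/3)^{K/4}$ and a polynomial factor (Theorem 6).

Four derivatives mark a boundary in other questions too, such as the Fefferman–Phong decomposition of nonnegative functions [9] and the search for higher-order local minima [2]. Those results are not used below.

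## 2. Problem Discussion

Given $\epsilon>0$, we seek a conformation whose energy is guaranteed to be within $\epsilon$ of $V^*=\min V$. Two assumptions are made.

1. The function $V:\mathbb R^K\to\mathbb R$ is $2\pi$-periodic in every variable. In particular, its global minimizers are stationary points.
2. The function $V$ is of class $C^4$, and a number $\beta>0$ is known such that
$$\frac{d^4}{ds^4}V(x+sh)\Big|_{s=0}\le 24\,\beta\,|h|^4\qquad\text{for all }x,h. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm, and $B(c,\rho)$ denotes a closed ball. Condition (1), like the condition defining $\alpha$, is one-sided. Periodicity is not needed in Properties 1–4, Property 6 or Theorem 1. Theorems 4 and 5 concern the same local setting as Theorem 1.

For general functions, Assumption 2 asks for more smoothness than [14] does. For the Lennard-Jones, Buckingham and Kihara potentials considered there, $V$ is analytic as long as no conformation places an interacting pair at a singularity of its potential. Both $\alpha$ and $\beta$ then exist. An explicit $\beta$ is given in the Appendix.

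An *evaluation* returns $V$, $\nabla V$ and $\nabla^2V$ at one point. In our lower bounds it may return all derivatives. *Polynomial work* means polynomially many evaluations, arithmetic operations, symmetric eigenvalue problems and convex quadratic programs, all of polynomial size. These operations are treated as exact, as the convex subproblems are in [14], and no rounding analysis is given. Theorem 5 refers to the Turing model.

## 3. Lower Bounding Functions for the Stationary Values of V

Let $\phi(s)=V(x+sh)$. A divided difference of $\phi$ on five nodes, repetitions allowed, equals $\phi^{(4)}(\xi)/24$ for some $\xi$ between the extreme nodes. Hence (1) gives
$$\phi[s_0,s_1,s_2,s_3,s_4]\le\beta|h|^4. \tag{2}$$
Only the validity of (1) on the corresponding segment is needed. Our bounds come from three choices of nodes.

**Property 1:** *If $\nabla V(z)=0$, then for every $x$, with $h=z-x$,*
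$$V(z)\ge V(x)+\tfrac23\nabla V(x)\cdot h+\tfrac16\,h^T\nabla^2V(x)h-\tfrac13\beta|h|^4 .$$

**Proof:** Put $\phi(s)=V(z-sh)-V(z)$, so that $\phi(0)=\phi'(0)=0$. Then
$$\phi[0,0,1,1,1]=\tfrac12\big(\phi(s)/s^2\big)''\big|_{s=1}=3\phi(1)-2\phi'(1)+\tfrac12\phi''(1).$$
Substitute $\phi(1)=V(x)-V(z)$, $\phi'(1)=-\nabla V(x)\cdot h$ and $\phi''(1)=h^T\nabla^2V(x)h$, and apply (2). □

**Remark:** The Taylor coefficients $1$ and $\frac12$ have become $\frac23$ and $\frac16$. In exchange, the stationarity of $z$ has removed the third derivative.

The quadratic term can be removed as well, by a step along a direction of least curvature. Let $\lambda$ be the smallest eigenvalue of $\nabla^2V(x)$, and let $u$ be a corresponding unit eigenvector. For $R>0$ define
$$P_R(x)=\min\Big\{V(x),\;V\big(x+Ru/\sqrt3\big),\;V\big(x-Ru/\sqrt3\big)\Big\}.$$

**Property 2:** $P_R(x)\le V(x)+\frac16\min\{\lambda,0\}R^2+\frac19\beta R^4$.

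**Proof:** If $\lambda\ge0$, use $P_R(x)\le V(x)$. Otherwise put $\phi(s)=V(x+sRu/\sqrt3)$. By (2),
$$\phi[-1,0,0,0,1]=\tfrac12\big(\phi(1)+\phi(-1)\big)-\phi(0)-\tfrac12\phi''(0)\le\tfrac19\beta R^4 .$$
Here $\phi''(0)=\lambda R^2/3$, and $P_R(x)$ is at most the mean of $\phi(1)$ and $\phi(-1)$. □

**Property 3:** *If $\nabla V(z)=0$ and $|z-x|\le R$, then*
$$V(z)\ge P_R(x)+\tfrac23\nabla V(x)\cdot(z-x)-\tfrac49\beta R^4. \tag{3}$$

**Proof:** In Property 1 we have $h^T\nabla^2V(x)h\ge\min\{\lambda,0\}R^2$ and $|h|\le R$. Apply Property 2 and note that $\frac13+\frac19=\frac49$. □

**Remark:** The right side of (3) is affine in $z$. It need not underestimate $V$ everywhere. It does so at every local minimum and every saddle point within distance $R$, however negative the Hessian may be.

At a global minimizer there is also a bound that uses gradients alone.

**Property 4:** *If $z$ minimizes $V$ over $\mathbb R^K$, then for every $x$,*
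$$V^*\ge V(x)+\nabla V(x)\cdot(z-x)-\beta|z-x|^4 .$$

**Proof:** With $\phi$ as in Property 1,
$$\phi[0,0,1,1,2]=\phi(1)-\phi'(1)+\tfrac14\phi(2).$$
Since $\phi(2)\ge0$, the claim follows from (2). □

**Remark:** Suppose that a rectangle of diagonal $\delta$ contains $z$. Let $x$ be *any* Karush–Kuhn–Tucker point for the minimization of $V$ on that rectangle. Then $\nabla V(x)\cdot(z-x)\ge0$, and so $V(x)-\beta\delta^4\le V^*$. A local solver applied to $V$ itself therefore gives a fourth-order bound. The operation of Section 4 has a smaller gap and a guaranteed cost.

**Property 5:** *Under Assumptions 1 and 2, $|\nabla V|\le58\sqrt K\,\beta$ everywhere.*

**Proof:** Let $\phi$ be the restriction of $V$ to a line parallel to a coordinate axis. The periodic function $24\beta-\phi^{(4)}$ is nonnegative and has mean $24\beta$. Hence the Fourier coefficients of $\phi$ satisfy $n^4|\hat\phi_n|\le24\beta$ for $n\ne0$. It follows that $|\phi'|\le48\beta\sum_{n\ge1}n^{-3}<58\beta$. □

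The next section turns (3) into a numerical lower bound for a whole ball.

## 4. The Bounding Operation

We need a short list of points $x$ such that, for every $z$ in the ball, the linear term in (3) is almost nonnegative at some listed point close to $z$. The first ingredient is the ellipsoid method [12, 17]. Its volume argument does not depend on convexity, a fact exploited in [13, 16]. We include the proof in the form required.

**Property 6:** *Let $|\nabla V|\le G$ on $B=B(a,\sigma)$, and let $\eta>0$. In $O(K^2\log(2+G\sigma/\eta))$ ellipsoid steps, each with at most one evaluation, one obtains a finite set $X\subset B$ with the following property. For every $y\in B$ there is an $x\in X$ such that*
$$\nabla V(x)\cdot(y-x)>-\eta .$$

**Proof:** Start with the ellipsoid $B$. Let $x$ be the center of the current ellipsoid.

- If $x\notin B$, keep the half-space $\{w:(x-a)\cdot(w-x)\le0\}$, which contains $B$.
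- If $x\in B$, add $x$ to $X$. If $\nabla V(x)=0$, stop, since the claim holds. Otherwise keep $\{w:\nabla V(x)\cdot(w-x)\le0\}$.

Replace the ellipsoid by the smallest one containing the half that was kept. This multiplies the volume by at most $e^{-1/(2K+2)}$ [12].

Put $\theta=\min\{1,\eta/(4G\sigma)\}$, and perform $\lfloor 2K(K+1)\ln(1/\theta)\rfloor+1$ steps. For $y\in B$, the set $y+\theta(B-y)\subset B$ has larger volume than the last ellipsoid. Some point $w$ of this set was therefore cut off, necessarily at a point $x\in X$. Thus $\nabla V(x)\cdot(w-x)>0$. Since $|w-y|\le2\theta\sigma$, we get $\nabla V(x)\cdot(y-x)>-2\theta\sigma G>-\eta$. □

If Property 6 were applied to the whole of $B(c,\rho)$, the useful point $x$ could be at distance $2\rho$ from $z$. That would cost a factor of 16 in (3). We apply it to small balls instead, and move their centers by projections, as in the relaxation method for linear inequalities [15].

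Fix $\kappa\in(0,1]$ and $\eta>0$. Put
$$\sigma=\kappa\rho,\qquad R=(1+\kappa)\rho,\qquad J=\lceil\kappa^{-2}\rceil,\qquad a_0=c.$$
For $j=0,\dots,J-1$, carry out the following stage.

**(a)** Apply Property 6 to $B(a_j,\sigma)$, obtaining $X_j$. Compute $P_R(x)$ for all $x\in X_j$.

**(b)** Form the polyhedron
$$C_j=\{w:\ \nabla V(x)\cdot(w-x)\le-\eta\ \text{ for all }x\in X_j\}.$$
If it is empty, stop. Otherwise let $a_{j+1}$ be the point of $C_j$ nearest to $a_j$. This is a convex quadratic program.

**(c)** If $|a_{j+1}-c|>2\rho$, stop.

The operation returns the evaluated point $y$ of lowest energy.

**Theorem 1:** *Let $V$ be $C^4$ near $B(c,5\rho)$ and satisfy (1) at the points of that ball. Let $|\nabla V|\le G$ on $B(c,3\rho)$. Then $y\in B(c,5\rho)$, and every stationary point $z\in B(c,\rho)$ satisfies*
$$V(z)\ge V(y)-\tfrac49(1+\kappa)^4\beta\rho^4-\eta. \tag{4}$$
*The operation uses $O(\kappa^{-2}K^2\log(2+G\rho/\eta))$ evaluations, ellipsoid steps and eigenvalue problems. It solves at most $\lceil\kappa^{-2}\rceil$ convex quadratic programs in $K$ variables.*

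**Proof:** By (c), every $X_j$ lies in $B(c,3\rho)$. The points used for $P_R$ are at most $2\rho/\sqrt3$ farther from $c$, so they lie in $B(c,5\rho)$. The counts follow from Property 6.

Fix a stationary point $z\in B(c,\rho)$. By Property 6, $C_j$ does not meet $B(a_j,\sigma)$. If $z\in C_j$, the projection inequality therefore gives
$$|z-a_{j+1}|^2\le|z-a_j|^2-|a_{j+1}-a_j|^2<|z-a_j|^2-\sigma^2 .$$
Thus, as long as $z$ belongs to $C_0,\dots,C_j$, we have
$$|z-a_{j+1}|^2<\rho^2-(j+1)\sigma^2 .$$
In that case $C_j$ is nonempty and $|a_{j+1}-c|\le2\rho$, so neither stopping rule applies.

Since $J\sigma^2\ge\rho^2$, the point $z$ cannot belong to all of $C_0,\dots,C_{J-1}$. Let $j$ be the first stage with $z\notin C_j$. Then $|z-a_j|\le\rho$, and some $x\in X_j$ satisfies $\nabla V(x)\cdot(z-x)>-\eta$. For this point, $|z-x|\le\rho+\sigma=R$. Property 3 and $V(y)\le P_R(x)$ now give (4). □

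## 5. Steps of the Branch and Bound Algorithm

Let $Q$ be a closed rectangle with center $c$ and diagonal $\delta$. To *bound* $Q$, apply the operation of Section 4 with
$$\rho=\delta/2,\qquad\kappa=1/50,\qquad\eta=\beta\rho^4/100,\qquad G=58\sqrt K\beta .$$
Call the returned point $y_Q$, and set
$$\ell_Q=V(y_Q)-\tfrac1{32}\beta\delta^4=V(y_Q)-\tfrac12\beta\rho^4. \tag{5}$$
Since $\frac49(1.02)^4+0.01<\frac12$, Theorem 1 shows that $\ell_Q\le V(z)$ for every stationary point $z\in Q$.

**STEP 1 - Initialization.** Bound $[0,2\pi]^K$ and place it in a list. Throughout the run, $V^{UBD}$ denotes the least value $V(y_Q)$ found so far.

**STEP 2 - Selection.** Choose a listed rectangle $Q$ with least $\ell_Q$, and set $V^{LBD}=\ell_Q$.

**STEP 3 - Stopping Test.** If $V^{UBD}-V^{LBD}\le\epsilon$, stop and return a point attaining $V^{UBD}$.

**STEP 4 - Bisection and Bounding.** Halve $Q$ across a longest side. Replace it in the list by the two halves, and bound both.

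**STEP 5 - Fathoming.** Delete every listed rectangle whose bound exceeds $V^{UBD}$, and go to Step 2.

An *iteration* is one execution of Step 4.

## 6. Convergence and Bounds on the Number of Iterations

Define
$$m=\max\Big\{0,\ \Big\lceil\tfrac14\log_2\frac{\pi^4K^2\beta}{2\epsilon}\Big\rceil\Big\}.$$

**Theorem 2:** *Under Assumptions 1 and 2, the algorithm stops with*
$$V^{LBD}\le V^*\le V^{UBD}\le V^{LBD}+\epsilon .$$
*The number $I$ of iterations satisfies*
$$I\le2^{Km}-1\le\Big(\frac{8\pi^4K^2\beta}{\epsilon}\Big)^{K/4}.$$
*Each bounding operation takes polynomial work, including $O(K^2\log(2+K\beta/\epsilon))$ evaluations and $O(1)$ convex quadratic programs.*

**Proof:** A global minimizer is stationary. A rectangle containing it therefore has $\ell_Q\le V^*\le V^{UBD}$ and is never deleted in Step 5. The list always contains such a rectangle, so $V^{LBD}\le V^*$ at every selection.

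Let $\delta$ be the diagonal of the selected rectangle. By (5),
$$V^{UBD}-V^{LBD}\le V(y_Q)-\ell_Q=\beta\delta^4/32 .$$
Hence this rectangle is bisected only if $\delta>\delta_\epsilon:=(32\epsilon/\beta)^{1/4}$.

A rectangle at depth $Km$ in the bisection tree has diagonal $2\pi\sqrt K\,2^{-m}\le\delta_\epsilon$. Only rectangles of smaller depth can be bisected, and there are $2^{Km}-1$ of them. If $m=0$, this number is zero. Otherwise $2^{4m}<8\pi^4K^2\beta/\epsilon$, which gives the stated bound.

Finally, $G\rho/\eta=5800\sqrt K/\rho^3$. The initial rectangle has $\rho=\pi\sqrt K$, and every other bounded rectangle has $\rho>\delta_\epsilon/4$. The work estimate follows from Theorem 1. □

The count is far smaller when the energy rises quickly enough away from finitely many minimizers. In the next statement, distances are taken on the torus $\mathbb R^K/2\pi\mathbb Z^K$.

**Theorem 3:** *Suppose in addition that the set $S$ of global minimizers on the torus is finite, and that $V(x)-V^*\ge\mu\,\mathrm{dist}(x,S)^4$ for all $x$, where $\mu>0$. Then*
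$$I\le Km\,|S|\,\big(25+4(\beta/\mu)^{1/4}\big)^K .$$

**Proof:** A bisected rectangle $Q$ has $\ell_Q=V^{LBD}\le V^*$. By (5), $V(y_Q)\le V^*+\beta\rho^4/2$, where $\rho$ is half its diagonal. Since $y_Q$ is within $5\rho$ of its center, all of $Q$ lies within distance
$$r=\big(6+(\beta/2\mu)^{1/4}\big)\rho$$
of $S$.

The rectangles of one depth are congruent and have disjoint interiors. If $w$ is their shortest side, then their volume is at least $w^K$, and $\rho\le w\sqrt K$. A ball of radius $r$ has volume at most $(2\pi e/K)^{K/2}r^K$. The number bisected at this depth is therefore at most
$$|S|\Big(\sqrt{2\pi e}\,\big(6+(\beta/2\mu)^{1/4}\big)\Big)^K\le|S|\big(25+4(\beta/\mu)^{1/4}\big)^K .$$
Sum over the $Km$ depths at which bisection can occur. □

**Remark:** The bound is $O(\log(1/\epsilon))$ for a fixed $V$. It allows the Hessian to be singular, or even zero, at the minimizers. The logarithmic bound of [8] assumes positive definite Hessians.

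We next ask whether the bounding operation can be improved.

## 7. Optimality of the Bounding Operation

If the ball in Theorem 1 contains a global minimizer, the returned point is within $(\frac49+o(1))\beta\rho^4$ of $V^*$ as $\kappa,\eta\to0$. Any operation with a smaller gap would return a correspondingly better point. We first show that the constant cannot be lowered.

**Theorem 4:** *For every $\theta<\frac49$ there is $\gamma>0$ such that the following holds for all $K$, $\beta$ and $\rho$. Consider the $C^\infty$ functions on $\mathbb R^K$ that satisfy (1) and have a global minimizer in $B(0,\rho)$. Suppose that a randomized algorithm makes at most $n$ evaluations and, for each such function, returns with probability at least $\frac12$ a point $y$ with $V(y)\le V^*+\theta\beta\rho^4$. Then*
$$n+1\ge\tfrac12e^{\gamma K}.$$

**Proof:** We hide a deep minimum in a random direction. Fix $\zeta\in(0,\frac14)$ and a smooth probability density $\nu$ supported in $[0,\zeta]$. Put
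$$\psi(s)=\int(s-\tau)_+^3\,\nu(\tau)\,d\tau .$$
Then $(s-\zeta)_+^3\le\psi(s)\le s_+^3$. Also $\psi''\ge0$, $0\le\psi'''\le6$ and $\psi^{(4)}\ge0$. For a unit vector $b$ define
$$W(x)=|x|^4-\tfrac23|x|^2,\qquad q(x)=b\cdot x-\zeta(1+|x|^2),\qquad V_b=W-\tfrac89\psi(q).$$

*Condition (1).* Where $q\ge0$, we have $|\nabla q|^2=1-4\zeta q-4\zeta^2\le1$. Along a line of unit speed $q''=-2\zeta$, and so
$$(\psi\circ q)^{(4)}=\psi^{(4)}(q)\,q'^4+6\psi'''(q)\,q'^2q''+3\psi''(q)\,q''^2\ge-72\zeta .$$
Where $q<0$, the left side vanishes. Hence $V_b$ satisfies (1) with $\beta_\zeta=1+\frac83\zeta$.

*The minimum.* We have $V_b(x)\ge f(|x|)$, where
$$f(r)=r^4-\tfrac89r^3-\tfrac23r^2,\qquad f'(r)=4r(r-1)(r+\tfrac13).$$
On $r\ge0$, the function $f$ has its unique minimum at $r=1$, with value $-\frac59$. Moreover,
$$V_b(b)\le v_\zeta:=\tfrac13-\tfrac89(1-3\zeta)^3,$$
and $v_\zeta\to-\frac59$ as $\zeta\to0$. The global minimizers of $V_b$ therefore lie in $B(0,\rho_\zeta)$, where $\rho_\zeta=\max\{r\ge0:f(r)\le v_\zeta\}$ tends to $1$.

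On the other hand, $W\ge-\frac19$ everywhere. Choose $\zeta$, depending only on $\theta$, so that
$$-\tfrac19-v_\zeta>\theta\beta_\zeta\rho_\zeta^4 .$$
Then no point with $q<0$ is an acceptable answer for $V_b$. By rescaling lengths and energies, we may assume that $(\beta,\rho)=(\beta_\zeta,\rho_\zeta)$.

*The probability of detection.* If $q(x)\ge0$, then $x\ne0$ and $b\cdot x\ge2\zeta|x|$. Let $b$ be uniform on the unit sphere. For a fixed unit vector $u$ and $0\le\tau<1$, the event $b\cdot u\ge\tau$ has probability at most $e^{-K\tau^2/2}$ [3, Lemma 2.2]. So any fixed $x$ has $q(x)\ge0$ with probability at most $e^{-2\zeta^2K}$.

Fix the random choices of the algorithm and run it on $W$. This produces at most $n+1$ points, including the answer. If $q<0$ at all of them, the run on $V_b$ is identical and fails. The average success probability is therefore at most $(n+1)e^{-2\zeta^2K}$. Take $\gamma=2\zeta^2$. □

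**Remark:** On $B(0,3\rho)$, these functions share a gradient bound $G=O(\beta\rho^3)$ that is independent of $b$ and $K$. Supplying $G$ therefore does not help. For each fixed $\theta>\frac49$, Theorem 1 solves the same instances with $O(K^2)$ evaluations.

Further smoothness does not allow a higher order in polynomial time, even with an exponentially large constant. The proof rescales the standard quartic encoding of the partition problem.

**Theorem 5:** *Fix $s>4$ and a polynomial $p$. Unless P = NP, no polynomial-time algorithm solves the following problem. The input is a rational $\rho\in(0,1]$ and a quartic polynomial $V$ in $K$ variables, with rational coefficients in $[-1,1]$, that attains its global minimum in $B(0,\rho)$. The output is a rational point $y$ with $V(y)\le V^*+2^{p(K)}\rho^s$.*

**Proof:** Given a nonzero $a\in\mathbb Z^K$, it is NP-complete to decide whether $a\cdot b=0$ for some $b\in\{-1,1\}^K$ [11]. Put $\hat a=a/|a|$ and
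$$F(x)=\sum_{k=1}^K(x_k^2-1)^2+\tfrac12(\hat a\cdot x)^2 .$$
This polynomial has rational coefficients. If such a $b$ exists, then $\min F=0$. Otherwise, let $b\in\{-1,1\}^K$ agree in sign with $x$. Since $|a\cdot b|\ge1$,
$$F(x)\ge|x-b|^2+\tfrac12(\hat a\cdot x)^2\ge\tfrac14(\hat a\cdot b)^2\ge\frac1{4|a|^2}.$$
At a minimizer, $x\cdot\nabla F(x)=0$. This gives $\sum x_k^4\le\sum x_k^2$, and hence $|x|\le\sqrt K$.

Choose a power of two $\sigma\le1/(2K)$, of polynomial bit length, such that
$$2^{p(K)}K^s\sigma^{s-4}<\frac1{4|a|^2}.$$
Then $V(x)=\sigma^4F(x/\sigma)$ and $\rho=K\sigma$ form a valid input. The output satisfies $V(y)<\sigma^4/(4|a|^2)$ if and only if the partition exists. □

## 8. Bounds on the Total Number of Evaluations

Balls circumscribed about rectangles overlap heavily in high dimension. If they are replaced by a thin covering, the method can be compared closely with every other algorithm. The random covering used below follows Rogers [21]. The lower bound uses the classical hidden-well argument [17, 20], with a well shaped to fit (1).

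Let $\omega_K$ be the volume of the unit ball, and put
$$\rho_0=\Big(\frac{3\epsilon}\beta\Big)^{1/4},\qquad\mathcal N=\frac{(2\pi)^K}{\omega_K\rho_0^K}=\frac{(2\pi)^K}{\omega_K}\Big(\frac\beta{3\epsilon}\Big)^{K/4}.$$

**Theorem 6:** *Let $0<\epsilon<\pi^4\beta/3$, and consider all functions satisfying Assumptions 1 and 2.*

*(i) There is a set of centers, independent of $V$, such that the operation of Section 4, applied around each center, finds a point with $V\le V^*+\epsilon$ for every such function. Each center takes polynomial work, and the total number of evaluations is*
$$O\big(K^5\log^2(2+K\beta/\epsilon)\big)\,(4/3)^{K/4}\,\mathcal N .$$
*Independent uniform centers form such a set with probability at least $\frac12$.*

*(ii) Any randomized algorithm that finds such a point with probability at least $\frac12$ for every such function needs at least $\frac12\mathcal N-1$ evaluations in the worst case.*

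**Proof:** The hypothesis on $\epsilon$ says that $\rho_0<\pi$.

(i) Put
$$\kappa=\frac1K,\qquad\eta=\frac\epsilon{K+1},\qquad\rho=\frac{(3/4)^{1/4}\rho_0}{(1+\kappa)^2},\qquad r=\frac\rho{1+\kappa}.$$
The gap in (4) is $\epsilon(1+\kappa)^{-4}+\eta\le\epsilon$. It thus suffices to cover the torus by balls of radius $\rho$ and return the best point found.

A ball of radius $r$ occupies a fraction $1/M$ of the torus, where
$$M=(1+\kappa)^{3K}(4/3)^{K/4}\mathcal N\le e^3(4/3)^{K/4}\mathcal N .$$
Take a maximal $\kappa r$-separated subset $Z$ of the torus. Comparing volumes gives $|Z|\le(2K)^KM$. Draw
$$n=\big\lceil M\ln\big(2(2K)^KM\big)\big\rceil$$
independent uniform centers. The probability that some point of $Z$ has no center within distance $r$ is at most $|Z|e^{-n/M}\le\frac12$. Outside this event, every point of the torus has a center within distance $r+\kappa r=\rho$.

We have $n=O(MK\log(2+K\beta/\epsilon))$. By Theorem 1 and Property 5, each center needs $O(K^4\log(2+K\beta/\epsilon))$ evaluations. This proves (i).

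(ii) Let $\rho_0<\rho<\rho'<\pi$. With $r=|x|$, define $w(x)=0$ for $r\ge\rho$, and
$$w(x)=\beta(r-\rho)^3\big(r+\tfrac13\rho\big)=\beta\big(r^4-\tfrac83\rho r^3+2\rho^2r^2-\tfrac13\rho^4\big)\qquad\text{for }r\le\rho.$$
This function is $C^2$, and $w(0)=-\beta\rho^4/3<-\epsilon$.

Consider a line of unit speed at distance $d<\rho$ from the origin, so that $r^2=s^2+d^2$. Along it, $(r^4)^{(4)}=24$ and $(r^2)^{(4)}=0$. If $d>0$, then $(r^3)^{(4)}=9d^4/r^5\ge0$. If $d=0$, this derivative is a positive point mass.

At the sphere $r=\rho$, the third derivative of $w$ along the line has inner limit $8\beta\rho\,(dr/ds)^3$. This is negative on entry and positive on exit, so both jumps of the third derivative are downward. Thus $w^{(4)}\le24\beta$ in the sense of distributions on every line.

Convolution with a smooth probability density of small support preserves this inequality. It gives a $C^\infty$ function that satisfies (1), is supported in $B(0,\rho')$, and has minimum below $-\epsilon$. Translate this function to a uniformly random center and extend it periodically. The copies have disjoint supports, so Assumptions 1 and 2 hold.

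Suppose that the algorithm makes at most $n$ evaluations. Fix its random choices and run it on the zero function. Each of its at most $n+1$ points, including the answer, lies within distance $\rho'$ of the random center with probability $\omega_K\rho'^K/(2\pi)^K$. If none does, the run on the hidden well is identical, and its answer has energy $0>V^*+\epsilon$. Therefore
$$(n+1)\,\omega_K\rho'^K/(2\pi)^K\ge\tfrac12 .$$
Let $\rho'\downarrow\rho_0$. □

**Remark:** Since $(4/3)^{1/4}<1.075$, the two bounds differ by less than $1.075^K$ times a polynomial. Apart from that polynomial, the difference amounts to a factor $4/3$ in the tolerance. We do not know whether it can be closed. Theorem 4 shows that a better constant for the operation on a single ball cannot close it.

## 9. Summary and Conclusions

For periodic $C^4$ energies with a known upper bound on their fourth directional derivatives, the exponent $K/2$ in the iteration bound of Maranas and Floudas has been reduced to $K/4$ while keeping the subproblems convex. Stationarity eliminates the cubic term of the expansion, one step of least curvature accounts for the quadratic term, and cutting planes control the linear term. Among local bounding operations with polynomially many evaluations, the constant $\frac49$ is optimal. The order four cannot be exceeded in polynomial time unless P = NP.

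The total cost remains exponential in $K$, as Theorem 6 shows it must for small tolerances. Active constraints on the torsion angles are not covered. No computational experiments are reported, and practical performance will depend on the quality of the estimate of $\beta$.

## Appendix

### A.1. An Explicit Value of the Parameter β

Write $V=\sum f_{ij}(q_{ij})$, where the sum runs over the interacting pairs and $q_{ij}$ is the squared distance between atoms $i$ and $j$. Suppose that $q_{ij}$ depends on $m_{ij}$ independent torsion angles and stays in an interval of half-length $a_{ij}$ on which $f_{ij}$ is $C^4$. Let $F_{ij,n}$ bound $|f_{ij}^{(n)}|$ on that interval. Then (1) holds with
$$\beta=\frac1{24}\sum m_{ij}^2\big(F_{ij,1}a_{ij}+7F_{ij,2}a_{ij}^2+6F_{ij,3}a_{ij}^3+F_{ij,4}a_{ij}^4\big).$$

To prove this, fix a pair and drop its indices. Changing one torsion angle $t_k$ rotates one atom relative to the other about a fixed axis. So $q$ is a linear combination of $1$, $\cos t_k$ and $\sin t_k$ in each angle separately. Along a line of unit speed, $q$ is therefore an exponential sum whose frequencies have modulus at most $\sqrt m$.

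Bernstein's inequality [4] states that an entire function of exponential type $\tau$, bounded by $a$ on the real line, has $n$-th derivative bounded there by $\tau^na$. Applied to $q$ minus the midpoint of its interval, it gives $|q^{(n)}|\le m^{n/2}a$ for $n\ge1$. The formula for $\beta$ follows on inserting these bounds into
$$(f\circ q)^{(4)}=f'q^{(4)}+f''\big(4q'q'''+3q''^2\big)+6f'''q'^2q''+f^{(4)}q'^4$$
and summing over the pairs. □
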